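# Independence and Uniqueness in Feedforward Networks with Piecewise Analytic Activations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Elmohamed and Fox asserted that every odd or even piecewise rational function has the independence property, from which the uniqueness of irreducible one-hidden-layer nets follows. We find the exact criterion, and prove it for a much larger class. An odd or even function made of finitely many real-analytic pieces, smooth up to their endpoints and with finite limits at infinity, has the property if and only if it is not piecewise polynomial. No rate of convergence, integrability, monotonicity or complex singularity is assumed. The same criterion holds for all locally bounded odd or even piecewise rational functions, and we also classify the exceptions when the breakpoints may be singular. The main step is that a nonzero real-analytic function vanishing at infinity has linearly independent translates and positive dilates. For $C^\infty$ functions this is false.

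## 1 A sketch of earlier work

Sussmann [12] proved that an irreducible tanh net with one hidden layer is determined by its input-output (I-O) map, up to permutations and sign flips of the hidden nodes. Albertini, Sontag and Maillot [1] isolated the hypothesis behind his argument, the *independence property* (IP). They verified it for analytic functions with suitably placed complex singularities. Kainen, Kůrková, Kreinovich and Sirisaengtaksin [8] treated the Gaussian and the asymptotically constant odd or even rational functions. Kůrková and Kainen [9] treated general activations, under hypotheses that exclude certain affine identities.

Elmohamed and Fox [4] proved IP for a family of piecewise rational functions by examining the rightmost breakpoint of a relation. Their Theorem 2 claims IP for all odd or even piecewise rational functions. That statement needs an exception, even for $C^1$ sigmoids (Example 6.1).

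Later work treats deep nets for tanh and related meromorphic functions [5, 14], and generic or particular analytic activations [15]. In wavelet theory, Daubechies and Lagarias [3] excluded smooth compactly supported solutions of two-scale equations. Bourouihiya [2] proved independence for three-term systems generated by Schwartz functions, and for square-integrable functions whose Fourier transforms behave regularly at infinity. None of these results decides IP for an arbitrary analytic squashing function.

## 2 The main objectives

We answer three questions.

1. *Which odd or even piecewise rational functions have IP?* Exactly those that are not piecewise polynomial (Theorem 3).

2. *Does the answer depend on rationality?* It does not. It holds for analytic pieces, smooth up to their endpoints, whenever the function or one of its derivatives has finite limits at $\pm\infty$. Theorem 2 also allows arbitrary bounded singularities at the breakpoints, and for positive slopes it needs no parity hypothesis.

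3. *Can analytic pieces be replaced by $C^\infty$ pieces?* They cannot (Example 6.2).

## 3 Some Background on Nets and Affine Relations

### 3.1 Notation and Definitions

We write $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$, and $\langle\hat f,\varphi\rangle=\int f\hat\varphi$ when $f$ has polynomial growth. The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of the derivatives of order at most $k$. The letters $C,c$ denote positive constants that may change from line to line.

**Definition 3.1** A function $\sigma:\mathbb R\to\mathbb R$ is *piecewise analytic* if it is locally bounded and real-analytic outside a finite set of *breakpoints*. It is *regular* if each piece extends to a $C^\infty$ function on the closure of its interval. It is *piecewise rational* if the pieces are rational, and a *spline* if they are polynomials. Both kinds are regular. A *squashing function* has distinct finite limits at $\pm\infty$. □

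**Definition 3.2** A *stencil* is a nonempty finite formal combination of increasing affine maps, acting by
$$Pf(x)=\sum_j c_jf(a_jx+b_j),$$
where $a_j>0$, the $c_j$ are real and nonzero, and the pairs $(a_j,b_j)$ are distinct. It is a *dilation stencil* if all $b_j=0$. A function $f$ is *dependent* if $Pf=0$ for some stencil $P$. □

**Observation 3.3**

(a) A product of stencils is a stencil. Hence $f$ is dependent whenever some $Pf$ is.

(b) The dependent functions form a vector space. It contains the constants and is stable under the substitutions $x\mapsto ax+b$, $a>0$.

*Proof.* Order the maps $(a,b)$ lexicographically. Composition on either side preserves this order, so the composite of the two largest terms is not cancelled. This proves (a).

In (b) only closure under addition needs an argument, and we use Tamari's [13]. Let $Pf=Qg=0$, and let $S$ be the set of maps occurring in $P$ or $Q$. The affine group is solvable, hence amenable. By Følner's criterion [6] there is a finite set $F$ of increasing affine maps with $|S\circ F|<2|F|$.

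The pairs $(A,B)$ of combinations of maps in $F$ form a space of dimension $2|F|$, while $AP-BQ$ involves only maps in $S\circ F$. So $AP=BQ$ for some $(A,B)\ne(0,0)$. By (a) this common product is a stencil, and it annihilates $f+g$. □

### 3.2 Network Structure and the I-O Map

A net with $n\ge0$ hidden nodes computes
$$x\longmapsto \tau\Big(c_0+\sum_{j=1}^n c_j\,\sigma(\gamma_j(x))\Big).$$
Here the $\gamma_j$ are affine functions on $\mathbb R^p$ and the $c_j$ are vectors in $\mathbb R^u$. The output activation $\tau$ is a fixed injective function applied coordinatewise, such as the identity or a strictly increasing $\sigma$.

## 4 Synopsis of the Known Criterion

**Definition 4.1** [12] A net is *irreducible* if $c_j\neq0$ for $j\ge1$, no $\gamma_j$ is constant, and $\gamma_i\ne\pm\gamma_j$ for $i\neq j$. For odd $\sigma$, two nets are *equivalent* if they differ by a permutation of hidden nodes and by flips $(c_j,\gamma_j)\mapsto(-c_j,-\gamma_j)$. □

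**Definition 4.2** [1] The function $\sigma$ has *IP* if $1,\sigma(a_1x+b_1),\dots,\sigma(a_nx+b_n)$ are linearly independent whenever all $a_j\ne0$ and $(a_i,b_i)\ne\pm(a_j,b_j)$ for $i\ne j$. □

**Observation 4.3** [1, 12] If $\sigma$ is odd and has IP, then irreducible nets with the same I-O map are equivalent.

*Proof.* Cancel $\tau$. Flip nodes so that affine functions of the two nets that agree up to sign are equal. On a generic line through the origin, the distinct affine functions remain nonconstant and distinct up to sign. By IP each has the same coefficient in both nets. □

## 5 Piecewise Analytic Functions, Independence, and Uniqueness

### 5.1 Why piecewise analytic functions?

This class contains tanh, the functions of [4], and the other activations in common use. It also shows where the breakpoint argument of [4] stops working. If adjacent pieces differ by polynomials, all the breaks in a relation can cancel. What remains is a function analytic on the whole line, which may have no complex singularities and may approach its limits arbitrarily slowly. We treat such functions first and return to the breakpoints afterwards.

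### 5.2 Definitions and Observations

**Definition 5.1** A *filter* is a Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. A function $\sigma$ of polynomial growth is *settled* if $(\sigma*\psi)(x)\to0$ as $|x|\to\infty$, for every filter $\psi$. Settled functions form a translation-invariant vector space. □

**Observation 5.2** A piecewise analytic $\sigma$ is settled if, for some $n\ge0$, the derivative $\sigma^{(n)}$ has finite limits at $\pm\infty$. This includes all piecewise analytic squashing functions and all piecewise rational functions.

*Proof.* Polynomial growth follows by integration. After subtracting a bounded function of compact support, we may assume that $\sigma$ is smooth. Every filter $\psi$ is the $n$th derivative of a filter $\psi_n$, so $\sigma*\psi=\sigma^{(n)}*\psi_n$. This tends to zero by dominated convergence, since $\int\psi_n=0$. □

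**Definition 5.3** A locally bounded function $h$, analytic off $0$, is *self-similar* if a dilation stencil annihilates it. After normalization this reads
$$h(x)=\sum_j c_jh(a_jx),\qquad 0<a_j<1. \tag{1}$$
A function is *exceptional* if it is a finite sum of translates of self-similar functions. □

Dilation stencils commute, so the self-similar functions form a vector space. It contains the polynomials, the indicator of $\{0\}$, and the one-sided powers $|x|^\alpha 1_{\pm x>0}$ with $\alpha\ge0$. In particular every spline is exceptional.

**Observation 5.4** Exceptional functions are dependent and settled.

*Proof.* Dependence follows from Observation 3.3. Let $h$ satisfy (1), and choose $n$ with $\sum|c_j|a_j^{n-1}<1$. Then $G(x)=|xh^{(n)}(x)|$ satisfies $G(x)\le\max_jG(a_jx)$ for $x\ne0$. By iteration, $G$ is bounded on $|x|\ge1$. Thus $h^{(n)}\to0$ at infinity, and Observation 5.2 applies. □

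The next fact about exponential sums is standard.

**Observation 5.5** Let $m(z)=\sum_l d_le^{t_lz}$ be a nonempty finite sum with distinct real $t_l$ and nonzero $d_l$, and let $Z$ be its zero set. For each vertical strip of finite width there are $B\ge1$ and $c>0$ such that, for $z$ in the strip, at most $B$ zeros lie within distance $1$ of $z$, and
$$|m(z)|\ge c\,\min(1,\operatorname{dist}(z,Z))^B. \tag{2}$$

*Proof.* The functions $F(\zeta)=m(z+\zeta)$ belong to a compact family of nonzero exponential sums. Each member has a zero-free circle about $0$ of radius between $1$ and $2$. Nearby members satisfy $|F|\ge c$ on this circle and have the same number $n$ of zeros $\zeta_\nu$ inside it. The minimum principle for $F(\zeta)/\prod(\zeta-\zeta_\nu)$ gives $|F(0)|\ge c4^{-n}\prod|\zeta_\nu|$. Now take a finite subcover. □

### 5.3 First: functions without breakpoints

In this subsection $f$ is real-analytic on $\mathbb R$, of polynomial growth, and dependent. Rescale so that the largest slope in its relation is $1$:
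$$\sum_l d_lf(x+t_l)=\sum_{j=1}^r c_jf(a_jx+b_j),\qquad 0<a_j<1. \tag{3}$$
We allow $c_j=0$ here, so that we may assume $r\ge1$. Put
$$\lambda_j=1/a_j,\qquad \lambda=\min_j\lambda_j>1,\qquad m(z)=\sum_l d_le^{t_lz}.$$

The proof has three parts. We show that $\hat f$ is exponentially small at high frequencies. Next we use (3) to carry a test function to high frequencies, which is possible if it avoids certain zeros of $m$. Finally we shrink the support of a test function indefinitely, while hardly changing its pairing with $\hat f$.

**Observation 5.6** There are $w>0$, an integer $k$ and a constant $C$ such that
$$|\langle\hat f,\varphi\rangle|\le Ce^{-wT/2}\|\varphi\|_{C^k} \tag{4}$$
for all $T>0$ and all $\varphi\in C_c^\infty$ supported in $|\xi|\ge T$.

*Proof.*

**[1] Extension to a strip.** Differentiating (3) $n$ times replaces $c_j$ by $c_ja_j^n$, which is no larger in modulus. Solve for the term with the largest $t_l$ when $x$ is large and positive, and for the term with the smallest $t_l$ when $x$ is large and negative. This gives $R_0,\delta>0$ and $M\ge1$, independent of $n$, with
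$$|f^{(n)}(y)|\le M\max_{|x|\le|y|-\delta}|f^{(n)}(x)|\qquad(|y|\ge R_0).$$
Iterating, and using Cauchy's estimates on $[-R_0,R_0]$, we get $|f^{(n)}(y)|\le C^{n+1}n!\,e^{K|y|}$, where $K=(\log M)/\delta$. So for some $w\in(0,1]$, $f$ extends holomorphically to a neighbourhood of the strip $|\operatorname{Im}x|\le w$, and is $O(e^{K|\operatorname{Re}x|})$ in the strip. Equation (3) persists there.

**[2] The Laplace transform.** Let $\chi(x)=\pi^{-1/2}\int_{-\infty}^xe^{-s^2}ds$ and $f_+=\chi f$. Let $g$ be the left side of (3) minus the right side, with $f_+$ in place of $f$. In the strip, $g=O(e^{-c(\operatorname{Re}x)^2})$. On the left this follows from the decay of $\chi$, and on the right from (3) and the decay of $1-\chi$. Define
$$U(z)=\int_{\mathbb R} f_+(x)e^{-zx}dx\quad(\operatorname{Re}z>0),\qquad E(z)=\int_{\mathbb R} g(x)e^{-zx}dx .$$
Then
$$m(z)U(z)=E(z)+\sum_jc_j\lambda_je^{\lambda_jb_jz}\,U(\lambda_jz). \tag{5}$$

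Put $K_1=K+1$ and $K_2=2K_1\max_j\lambda_j$. Shifting the contour to $\operatorname{Im}x=\pm w$ gives
$$|E(z)|\le Ce^{-w|\operatorname{Im}z|}\quad(0\le\operatorname{Re}z\le K_2),\qquad |U(z)|\le Ce^{-w|\operatorname{Im}z|}\quad(K_1\le\operatorname{Re}z\le K_2).$$
Polynomial growth on the real line gives, for some $\kappa_0>0$,
$$|U(z)|\le C(\operatorname{Re}z)^{-\kappa_0}\qquad(0<\operatorname{Re}z\le K_2). \tag{6}$$

**[3] Approaching the imaginary axis.** Set
$$N(\eta)=\sup\{|U(z)|e^{w|\operatorname{Im}z|}:\ \eta\le\operatorname{Re}z\le K_2\},$$
so that $N(K_1)<\infty$. Fix $\varepsilon>0$ with $\varepsilon K_1\le\frac12$ and $\lambda':=(1-\varepsilon)\lambda>1$.

We divide by $m$ on a circle, in the manner of Malgrange [11]. Let $0<\eta\le\operatorname{Re}z\le K_1$. At most $B$ zeros of $m$ are within distance $1$ of $z$. Hence some circle about $z$ of radius at most $\varepsilon\eta$ stays at distance at least $\varepsilon\eta/(4B)$ from all zeros. For $\zeta$ on this circle, $|m(\zeta)|\ge c\eta^B$ and $\lambda'\eta\le\operatorname{Re}(\lambda_j\zeta)\le K_2$. The maximum principle and (5) give
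$$|U(z)|e^{w|\operatorname{Im}z|}\le C\eta^{-B}+C\eta^{-B}e^{-w(\lambda-1)|\operatorname{Im}z|}\,N(\lambda'\eta).$$

If the coefficient of $N(\lambda'\eta)$ exceeds $1$, then $e^{w|\operatorname{Im}z|}\le(C\eta^{-B})^{1/(\lambda-1)}$, and we use (6) instead. Together the two cases give, for a fixed $\kappa>0$,
$$N(\eta)\le C\eta^{-\kappa}+N(\lambda'\eta)\qquad(0<\eta\le K_1).$$
Iterating until the argument reaches $K_1$, we obtain $N(\eta)\le C\eta^{-\kappa}$.

**[4] Polynomial growth in a strip.** For $|\operatorname{Im}x|\le w/2$, Fourier inversion and analytic continuation give
$$f_+(x)=\frac1{2\pi}\int U(\eta+i\xi)e^{(\eta+i\xi)x}d\xi .$$
Taking $\eta=1/(1+|x|)$ shows that $f_+$ has polynomial growth in this strip. The same argument for $f(-x)$ handles $(1-\chi)f$. So $|f(x)|\le C(1+|x|)^{k-2}$ in this strip, for some integer $k\ge2$.

If $\varphi$ is supported in $\xi\ge T$, move the integral $\int f\hat\varphi$ to the line $\operatorname{Im}x=-w/2$. There $\hat\varphi$ is the transform of $\varphi(\xi)e^{-w\xi/2}$. Integration by parts bounds it by $C(1+|x|)^{-k}e^{-wT/2}\|\varphi\|_{C^k}$, which gives (4). For the part of $\varphi$ supported in $\xi\le-T$, move the contour upward. □

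Fix $R>1$. Test functions will now be smooth and supported in $1/R\le|\xi|\le R$. Constants, and the meaning of "large", may depend on $f$, on (3) and on $R$, but on nothing else. For large $L$, put $\Lambda=L(\log L)^2$, and let $\mathcal S_L$ be the set of products
$$\mu=\lambda_1^{n_1}\cdots\lambda_r^{n_r}\le\Lambda,\qquad n_j\in\{0,1,2,\dots\}.$$
It has $O((\log L)^r)$ elements.

**Observation 5.7** Let $L$ be large and $\|\varphi\|_{C^k}\le e^{(k+2)L}$. Suppose that $\operatorname{dist}(i\mu\xi,Z)\ge e^{-L}$ for all $\xi\in\operatorname{supp}\varphi$ and $\mu\in\mathcal S_L$. Then $|\langle\hat f,\varphi\rangle|\le e^{-L}$.

*Proof.* The Fourier transform of (3) shows that, for any $\phi\in C_c^\infty$ whose support avoids the zeros of $m(i\xi)$,
$$\langle\hat f,\phi\rangle=\sum_{j=1}^r\langle\hat f,\phi_j\rangle,\qquad \phi_j(\lambda_j\xi)=c_je^{i\lambda_jb_j\xi}\,\frac{\phi(\xi)}{m(i\xi)}. \tag{7}$$
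Starting from $\varphi$, apply (7) repeatedly. Stop each branch as soon as the product $\mu$ of its dilations exceeds $\Lambda$. Each branch has at most $n=O(\log L)$ steps, and there are at most $r^n$ branches.

Before a branch stops, its test function is supported in $\mu\operatorname{supp}\varphi$ with $\mu\in\mathcal S_L$. There $|m(i\xi)|\ge ce^{-BL}$ by (2). Each derivative of $m(i\xi)$ is bounded on $\mathbb R$, so one step multiplies the $C^k$ norm by at most $e^{CL}$. The final test functions are supported in $|\xi|\ge\Lambda/R$. By (4),
$$|\langle\hat f,\varphi\rangle|\le\exp\Big(CL\log L-\frac{w}{2R}L(\log L)^2\Big)\le e^{-L}.\qquad\square$$

**Definition 5.8** Put $A=r+4$. A test function $\varphi$ is *$L$-thin* if $\|\varphi\|_{C^k}\le e^L$ and its support is covered by at most $L/(\log L)^A$ closed intervals of length $1/L$. □

The next step multiplies by a periodic cutoff chosen by Dirichlet's theorem. This device comes from the theory of sets of uniqueness of Rajchman and Salem [7]. Here each use of it makes the support thin enough to use it again.

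**Observation 5.9** If $L$ is large and $\varphi$ is $L$-thin, there is an $e^L$-thin function $\tilde\varphi$ with
$$|\tilde\varphi|\le|\varphi|,\qquad \|\widehat{\tilde\varphi}\|_{L^1}\le\Big(1+\frac2L\Big)\|\hat\varphi\|_{L^1},\qquad|\langle\hat f,\varphi-\tilde\varphi\rangle|\le e^{-L}.$$

*Proof.*

**[1] Few zeros matter.** For each $\mu\in\mathcal S_L$ and each covering interval $J$, list the numbers $\operatorname{Im}\zeta/\mu$, where $\zeta$ runs over the zeros of $m$ within distance $1$ of the segment $i\mu J$. This segment has length at most $(\log L)^2$. By Observation 5.5, the full list $\xi_1,\dots,\xi_D$ satisfies
$$D\le C(\log L)^r\cdot\frac{L}{(\log L)^A}\cdot(\log L)^2=\frac{CL}{(\log L)^2}.$$
Let $Q=\lceil L^{A+2}\rceil$. Dirichlet's theorem on simultaneous approximation gives an integer $y$ with
$$1\le y\le Q^D\le e^{L/2},\qquad \operatorname{dist}(y\xi_\nu,\mathbb Z)\le1/Q\quad(1\le\nu\le D).$$

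**[2] The cutoff.** Put $s=2/Q$ and $\rho=L^{-A-1}$. Fix a smooth probability density $\omega$ supported in $[-1,1]$, and let $\omega_s(x)=s^{-1}\omega(x/s)$. On $\mathbb R/\mathbb Z$ define
$$\beta=\frac1{2\rho}\,1_{[-\rho,\rho]}*1_{[-\rho-2s,\rho+2s]}*\omega_s .$$
Then $0\le\beta\le1$, $\beta=1$ on $[-s,s]$, and $\beta=0$ outside $[-3\rho,3\rho]$. Also $\|\beta\|_{C^k}\le Cs^{-k}$. By Cauchy–Schwarz and Parseval, the moduli of its Fourier coefficients sum to at most
$$(1+2s/\rho)^{1/2}\le1+2/L.$$
Set $\tilde\varphi(\xi)=\varphi(\xi)\beta(y\xi)$. The first two inequalities follow at once. Both $\tilde\varphi$ and $\varphi-\tilde\varphi$ have $C^k$ norm at most $Ce^L(y/s)^k\le e^{(k+2)L}$.

**[3] The discarded part.** If $|\xi-\xi_\nu|\le e^{-L}$, then $\operatorname{dist}(y\xi,\mathbb Z)\le1/Q+e^{-L/2}\le s$, so $\beta(y\xi)=1$. Thus each $\xi\in\operatorname{supp}(\varphi-\tilde\varphi)$ is at distance at least $e^{-L}$ from the list. A zero $\zeta$ with $|\zeta-i\mu\xi|<e^{-L}$ and $\mu\in\mathcal S_L$ would contribute a listed point closer than this. So Observation 5.7 applies to $\varphi-\tilde\varphi$ and gives the third inequality.

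**[4] The new support.** Let $L'=e^L$. The support of $\tilde\varphi$ lies in $O(y)$ intervals of length $6\rho/y$. The number of intervals of length $1/L'$ needed to cover it is at most
$$C(\rho L'+y)\le C\big(L'L^{-A-1}+\sqrt{L'}\big)\le L'/(\log L')^A .$$
Finally, $e^{(k+2)L}\le e^{L'}$. □

These observations lead to the first theorem.

**Theorem 1** *A real-analytic function on $\mathbb R$ that is settled and dependent is a polynomial. In particular, if $f\ne0$ is real-analytic and tends to $0$ at $\pm\infty$, then the functions $f(ax+b)$, $a>0$, $b\in\mathbb R$, are linearly independent.*

*Proof.* Suppose $f$ is not a polynomial. Then $\hat f$ is not supported at $0$, so $\langle\hat f,\varphi_*\rangle=1$ for some $\varphi_*\in C_c^\infty(\mathbb R\setminus\{0\})$. Choose $R$ to suit $\varphi_*$.

For large $L_0$, a smooth partition of unity splits $\varphi_*$ into $O(L_0)$ pieces. Each is supported in an interval of length $1/L_0$ and has $C^k$ norm $O(L_0^k)$. All the pieces are $L_0$-thin, and one of them, $\varphi_0$, satisfies $|\langle\hat f,\varphi_0\rangle|\ge c/L_0$, with $c$ independent of $L_0$.

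Put $L_{n+1}=e^{L_n}$, and apply Observation 5.9 repeatedly to get $L_n$-thin functions $\varphi_n$. Fix $L_0$ so large that $\sum_ne^{-L_n}<c/(2L_0)$. Then
$$|\langle\hat f,\varphi_n\rangle|\ge c/(2L_0)\qquad\text{for all }n. \tag{8}$$

The norms $\|\hat\varphi_n\|_{L^1}$ are bounded, because $\prod(1+2/L_n)$ converges. On the other hand,
$$\|\hat\varphi_n\|_\infty\le\|\varphi_0\|_\infty\,|\operatorname{supp}\varphi_n|\le\|\varphi_0\|_\infty(\log L_n)^{-A}\longrightarrow0 .$$
It follows that $\int G\hat\varphi_n\to0$ for every continuous $G$ vanishing at infinity. Take $G=f*\psi$, where $\psi$ is a filter with $\hat\psi=1$ on $\operatorname{supp}\varphi_*$. Then $\int G\hat\varphi_n=\langle\hat f,\varphi_n\rangle$, which contradicts (8). ∎

### 5.4 Second: functions with breakpoints

**Observation 5.10** A dependent piecewise analytic function $\sigma$ is the sum of an exceptional function and a function analytic on $\mathbb R$.

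*Proof.*

**[1] Each breakpoint satisfies its own relation.** We adapt the rightmost-breakpoint argument of [4]. Let $\mathcal V$ be the set of germs $v$ at $0$ for which $Dv$ is analytic at $0$, for some dilation stencil $D$. Since dilation stencils commute, $\mathcal V$ is a vector space stable under dilations. Moreover $Dv\in\mathcal V$ implies $v\in\mathcal V$.

Call $t$ *bad* if $\sigma(t+\cdot)\notin\mathcal V$. Only breakpoints can be bad. Suppose there is a bad point, and let $t$ be the largest one. Take a stencil relation $\sum c_j\sigma(a_jx+b_j)=0$, and put $x_*=\max_j(t-b_j)/a_j$.

Then $a_jx_*+b_j\ge t$ for all $j$, with equality on a nonempty set $J$ of indices. The slopes $a_j$, $j\in J$, are distinct, and
$$\sum_{j\in J}c_j\sigma(t+a_jx)=-\sum_{j\notin J}c_j\sigma(a_jx_*+b_j+a_jx).$$
The right side lies in $\mathcal V$, so $t$ is not bad. Hence no point is bad.

**[2] Removing a breakpoint.** Let $t$ be a breakpoint and $v=\sigma(t+\cdot)$. Normalize its dilation stencil as $D=1-S$, where all the slopes in $S$ are less than $1$. Near $0$ we have a convergent series $Dv=\sum e_nx^n$.

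Also $Dx^n=D_nx^n$, with $D_n\to1$. Choose $N$ such that $|D_n|\ge\frac12$ for $n\ge N$, and put
$$h_t=v-\sum_{n\ge N}\frac{e_n}{D_n}x^n,\qquad p=\sum_{n<N}e_nx^n .$$
Then $h_t=Sh_t+p$ near $0$. Since the slopes in $S$ are less than $1$, this identity extends $h_t$ to successively larger intervals, and so to all of $\mathbb R$. The extension is locally bounded and analytic off $0$. Some dilation stencil annihilates $p$, so $h_t$ is self-similar.

By construction, $\sigma-\sum_th_t(\cdot-t)$ is analytic at every point. □

The classification follows. It involves no parity assumption.

**Theorem 2** *Let $\sigma$ be piecewise analytic and settled. The functions*
$$1\quad\text{and}\quad\sigma(ax+b)\qquad(a>0,\ b\in\mathbb R)$$
*are linearly independent if and only if $\sigma$ is not exceptional. A regular $\sigma$ is exceptional if and only if it is a spline.*

*Proof.* By Observation 3.3, these functions are linearly dependent exactly when $\sigma$ is dependent. Exceptional functions are dependent by Observation 5.4.

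Conversely, let $\sigma$ be dependent. Observation 5.10 gives $\sigma=e+f$ with $e$ exceptional and $f$ analytic. By Observations 3.3 and 5.4, $f$ is dependent and settled. By Theorem 1 it is a polynomial, so $\sigma$ is exceptional.

Now let $\sigma=\sum_th_t(\cdot-t)$ be regular, with distinct $t$ and self-similar $h_t$. Near $0$, $h_t$ differs from $\sigma(t+\cdot)$ by an analytic function. So for either sign, $H(x)=h_t(\pm x)$, $x>0$, extends smoothly to $[0,\infty)$. Equation (1) gives
$$\max_{[0,X]}|H^{(n)}|\le\Big(\sum_j|c_j|a_j^n\Big)\max_{[0,X]}|H^{(n)}|\qquad(X>0).$$
For large $n$ this forces $H^{(n)}=0$. Hence $\sigma$ is a spline. The converse was noted after Definition 5.3. ∎

### 5.5 Network Equivalence and Uniqueness

We can now give the exact form of Theorem 2 of [4], in the larger class.

**Theorem 3** *Let $\sigma$ be piecewise analytic and settled.*

*(i) Suppose that $\sigma$ is odd or even, or more generally that $\sigma(-x)-\epsilon\sigma(x)$ is exceptional for some $\epsilon\in\{1,-1\}$. Then $\sigma$ has IP if and only if it is not exceptional.*

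*(ii) Suppose that $\sigma$ is odd. Then any two irreducible nets with the same I-O map are equivalent if and only if $\sigma$ is not exceptional.*

*In particular, let $\sigma$ be odd or even, and either piecewise rational or regular piecewise analytic with finite limits at $\pm\infty$. Then $\sigma$ has IP if and only if it is not a spline.*

*Proof.* If $\sigma$ is exceptional, a stencil annihilates it. This violates IP. It also gives an irreducible net, with at least one hidden node, whose I-O map is that of a net with none.

Now suppose that IP fails. In the offending relation, replace each $\sigma(ax+b)$ with $a<0$ by $\epsilon\sigma(-ax-b)$ plus a dependent function. The resulting pairs have positive slopes and are distinct. So $P\sigma$ is dependent for some stencil $P$. Then $\sigma$ is dependent, and it is exceptional by Theorem 2.

This proves (i), and (ii) follows from Observation 4.3. The last statement uses Observation 5.2 and Theorem 2. ∎

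**Remark 5.11** Theorem 3 gives IP for the functions $\sigma_k$ of [4], and for $x/(1+|x|)$, for which [4] cites a private communication. It covers the logistic function, softplus, GELU and SiLU, each of which is odd or even up to an affine function. It also covers every odd real-analytic squashing function. One example is
$$\operatorname{erf}x+\sin x\sum_{n\ge1}n^{-2}e^{-x^2/4^n},$$
which is entire and approaches its limits only at a logarithmic rate. □

## 6 Nets Without Uniqueness

### 6.1 Why examine them?

The first two examples show that the spline exception occurs among the $C^1$ activations of [4], and that analyticity cannot be weakened to infinite differentiability. The third accounts for the remaining hypotheses.

### 6.2 Examples

**Example 6.1** Let $q(x)=2x-x|x|$ for $|x|\le1$, and $q(x)=\operatorname{sgn}x$ otherwise. This is an odd, monotone, $C^1$, piecewise rational squashing function. Integrating the classical two-scale identity for the hat function gives
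$$q(x)=\tfrac14q(2x-1)+\tfrac12q(2x)+\tfrac14q(2x+1).$$
So Theorem 2 of [4] is false as stated. The analogous identity for the clipping function appears in [14]. □

**Example 6.2** There is an odd $f\in C^\infty(\mathbb R)$, not identically zero and tending to $0$ at $\pm\infty$, with
$$f(x-1)+f(x)+f(x+1)=f(x/2). \tag{9}$$
Thus Theorem 1 fails for $C^\infty$ functions. By Observation 3.3, $q+f$ is an odd squashing function with $C^\infty$ pieces that fails IP and is not a spline.

*Proof.* We use a measure with atypical binary digits whose Fourier transform vanishes at infinity. Measures of this kind go back to Lyons [10].

**[1] The construction.** Define a random $t\in[\frac18,\frac3{16}]$ whose binary digits begin with $0010$. Divide the remaining positions into consecutive blocks, the $j$th consisting of $j$ runs of $2j^2$ positions each. Independently in each block, choose one run uniformly at random and fill it with $0101\ldots01$. All other digits are independent fair bits. Put $\xi=2\pi t$ and
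$$\Phi(\theta)=\prod_{l\ge1}\frac{1+2\cos(2^{-l}\theta)}3,\qquad f(x)=\sum_{n\in\mathbb Z}3^n\,\mathbb E\big[\Phi(2^n\xi)\sin(2^n\xi x)\big].$$

**[2] Smoothness and the relation.** Suppose the chosen run of block $j$ starts after position $p$, and write $\ell=j^2$. For $0\le\nu<\ell$, the number $2^{p+2\nu}t$ is within $4^{\nu-\ell}$ of $\frac13$ modulo $1$. Since $1+2\cos(2\pi/3)=0$, the corresponding factors of $\Phi(2^n\xi)$, for $n\ge p+2\ell$, have product at most $5^\ell2^{-\ell(\ell+1)}$ in modulus.

All factors have modulus at most $1$, and the first $J$ blocks occupy $O(J^4)$ positions. Therefore
$$|\Phi(2^n\xi)|\le Ce^{-cn^{5/4}}\qquad(n\ge0).$$
So the series for $f$ converges uniformly, together with all its derivatives. The identity $3\Phi(2\theta)=(1+2\cos\theta)\Phi(\theta)$ gives (9).

The ranges of the variables $2^n\xi$ are disjoint, and $\Phi(\xi)>0$. Hence $f$ is the sine transform of a nonzero finite signed measure on $(0,\infty)$, and $f\ne0$.

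**[3] Decay.** Given the chosen runs, the conditional expectation of $e^{iy\xi}$ has modulus $\prod|\cos(\pi y2^{-l})|$, the product being over the free positions $l$. Choose $n$ with $\frac14\le|y|2^{-n}<\frac12$, and put $\alpha=\pi y2^{-n}$. If the positions $n-M+1,\dots,n$ are all free, the product is at most
$$\frac{|\sin(2^M\alpha)|}{2^M|\sin\alpha|}\le2^{1-M}.$$
A position in block $j$ is free with probability $1-1/j$. Letting $|y|\to\infty$ and then $M\to\infty$ gives $\mathbb E e^{iy\xi}\to0$.

Finally, $\Phi$ is the Fourier transform of a symmetric probability measure. The $n$th term of $f$ is the convolution of this measure with $3^n\,\mathbb E\sin(2^n\xi x)$, so it vanishes at infinity. By uniform convergence, so does $f$. □

**Example 6.3**

- A condition at infinity is needed. The function $\sin x$ is odd, analytic and dependent, but is not a spline.
- A symmetry hypothesis is needed when slopes of both signs are allowed. The function $\sigma(x)=\tanh(x+1)$ satisfies $\sigma(x)+\sigma(-x-2)=0$.
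- Theorem 3(ii) does not extend as it stands to two hidden layers. For $\sigma(x)=x/(1+|x|)$ and $z=\sigma(x)$, we have $\sigma(z+1)-2\sigma(2z+3)=-1$ for all $x$. □

## 7 Conclusion

For settled piecewise analytic activations, a linear relation among translates and positive dilates exists exactly when the activation is a finite sum of translated self-similar functions. When the pieces are smooth up to their endpoints, these are the splines. For odd activations in this class, the result decides when Sussmann's uniqueness theorem holds. It corrects and extends the piecewise rational theorem of Elmohamed and Fox, and it covers every odd piecewise analytic squashing function, however slowly it converges.
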